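\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\ul}[1]{\underline{#1}}

\begin{document}

\title{Exact Stability and Peak-Gain Conditions for Integral Control of Positive LPV Systems with Uncertain Varying Delays and Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robustness tests for linear parameter-varying (LPV) systems with uncertain time-varying delays are usually only sufficient. We give necessary and sufficient conditions for integral control of plants of any order. The plant has one input and one output, is uniformly exponentially stable, and maps nonnegative inputs to nonnegative outputs. The integral gain varies arbitrarily between zero and a scheduled bound. Let $\sigma$ be the worst relative overshoot of a single monotone transient of the control signal. We prove that the loop is robustly stable if and only if $\sigma<1$, and that the worst-case peak gain from an input disturbance to the control signal then equals $(1+\sigma)/(1-\sigma)$. For several such loops with couplings of unknown sign, this gives a scaled small-gain condition that is also necessary. For networks of first-order stages whose gains, time constants and delays vary independently in intervals, $\sigma$ is read from one trajectory and does not depend on the delay rates. When the gains of the network are known, a $3/2$ stability theorem with a sharp constant follows in every order. Controllers with constant gains are also treated exactly when the output stage feeds no stage, in two cases: the gains into that stage may vanish and the integral time does not exceed its smallest time constant, or the control is purely integral and all other time constants and all delays may be arbitrarily small. The results are applied to a model of blood pressure regulation.
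\end{abstract}

\section{Introduction}

Many regulated processes have a gain, a lag and a transport delay that all change during operation. The designer needs to know which controller gains are safe for every admissible variation, and how much a disturbance can be amplified. A sufficient condition answers these questions only in part. When it fails, one cannot tell whether the controller is unsafe or the test is too weak.

For linear parameter-varying (LPV) systems with an uncertain varying delay, Tasoujian, Salavati, Grigoriadis and Franchek \cite{source} have combined a scaled small-gain argument with a Lyapunov--Krasovskii functional. Their linear matrix inequalities (LMIs) depend on the delay rate through the operator bound of \cite{shustin}. Integral quadratic constraints \cite{kao,wu} and partial integral equations \cite{talitckii} provide further tests. All of these are sufficient conditions.

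Exact conditions are available mainly in low order. Myshkis \cite{myshkis} has shown that $3/2$ is the sharp bound on the product of gain and delay for $\dot u(t)=-k(t)u(t-\tau(t))$; see \cite{yorke,stavroulakis} for extensions. Krisztin \cite{krisztin} has found the sharp constants for scalar equations with several delays. Malygina and Chudinov \cite{malygina} have characterized the stability of whole families of such scalar equations by one solution of a test equation. These two works are the closest to ours. Without delays, worst-case trajectories settle the planar problem \cite{margaliot}, while order three is already difficult \cite{chitour}. Exact tests in every order exist when the \emph{closed loop} is a positive system \cite{briat}, which excludes the oscillatory loops produced by integral action. For integral control with a time-varying gain, the standard results are sufficient conditions of positive-real type \cite{fliegner}.

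This paper gives exact conditions for integral control when only the \emph{plant} is positive. The plant is stable and has one input and one output. Its order, its internal structure and the speed of its delays are unrestricted. We call a \emph{swing} the transient in which the control signal is released from a constant level and moves in one direction as fast as the controller allows. If the integral gain may take any value between zero and its bound, the worst overshoot of one swing determines both robust stability and the exact peak-to-peak gain (Theorem~\ref{thm:main}). Such a gain describes sector nonlinearities in the controller, conditional integration, and lost measurements. For several loops with couplings of unknown sign, a scaled small-gain condition then becomes necessary and sufficient (Theorem~\ref{thm:multi}). It is a counterpart of the theorem of Khammash and Pearson \cite{khammash}, which concerns a time-invariant nominal system with dynamic perturbations.

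For networks of first-order stages with interval parameters, we identify the worst swing, so that the test is a single simulation (Theorem~\ref{thm:net}). A $3/2$ theorem of arbitrary order follows for known gains (Corollary~\ref{cor:32}). Under either of two additional assumptions on the network, we also obtain the exact answer for a controller with constant gains (Theorem~\ref{thm:pi}). The idea of comparing solutions with a test solution is that of \cite{myshkis,malygina}. We carry out the comparison by sliding the test solution until it touches, a device familiar from partial differential equations \cite{berestycki}. In this form it needs neither a scalar state nor time invariance.

As an application, we consider the regulation of mean arterial pressure (MAP) by drug infusion, with the model and parameter ranges of \cite{source}.

Throughout, $|\cdot|$ is the maximum norm of a vector and $\|\cdot\|$ is the supremum norm of a signal. Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $\varrho(\mathbf M)$ is the spectral radius of $\mathbf M$. We write $r^+=\max(r,0)$, and $1_J$ for the indicator of a set $J$. Signals are Borel measurable, and differential equations hold almost everywhere. The letter $C$ denotes constants that do not depend on the parameter trajectory.

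Section~\ref{sec:problem} states the problem and proves the results. Section~\ref{sec:example} treats the MAP example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{Stability and Peak-Gain Analysis of Positive LPV Systems under Integral Control}

Consider a plant with scalar input $v$ and scalar output $y$,
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot{\mathbf x}(t)&=\sum_{l=0}^{q}\big[\mathbf A_l(\brho(t))\mathbf x(t-\tau_l(t))+\mathbf B_l(\brho(t))v(t-\tau_l(t))\big],\\
y(t)&=\sum_{l=0}^{q}\big[\mathbf C_l(\brho(t))\mathbf x(t-\tau_l(t))+D_l(\brho(t))v(t-\tau_l(t))\big].
\end{aligned}
\end{equation}
Here $\tau_0=0$, $0\le\tau_l\le h$, and the coefficients are continuous on a compact parameter set $\mathscr P$. A \emph{scenario} is an admissible trajectory $\omega=(\brho,\tau_1,\dots,\tau_q)$ on $\R$. We make three assumptions.
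\begin{itemize}
\item[A1.] Time shifts of scenarios are scenarios. There is $t_g\ge0$ such that a scenario followed up to time $t$ can be continued so as to agree with any other scenario from $t+t_g$ on. This may be repeated at a sequence of times tending to infinity.
\item[A2.] The plant is uniformly exponentially stable: for some $\beta>0$, all scenarios and all $t\ge t_0$,
\[
|\mathbf x(t)|+|y(t)|\le Ce^{-\beta(t-t_0)}\sup_{t_0-h\le s\le t_0}|\mathbf x(s)|+C\sup_{t_0-h\le s\le t}e^{-\beta(t-s)}|v(s)|.
\]
\end{itemize}
By A2, an input that is bounded on every half-line $(-\infty,t]$ has a unique response with the same property. We denote its output by $G_\omega v$. The controller is
\begin{equation}\label{eq:ctrl}
v=u+w,\qquad \dot u(t)=-k(t)y(t),\qquad 0\le k(t)\le\bar k(\brho(t)),
\end{equation}
where $w$ is a bounded disturbance, $\bar k$ is a given continuous schedule, and $k(\cdot)$ is otherwise arbitrary.
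\begin{itemize}
\item[A3.] The plant is positive: $v\ge0$ implies $G_\omega v\ge0$. Moreover, $\int_0^\infty\bar k(\brho)\,G_\omega1\,dt=\infty$ for some scenario.
\end{itemize}

Assumption A1 holds if $\mathscr P$ is convex, the rate bounds on $\brho$ are positive or absent, and each delay is either a function of $\brho$ or varies in an interval, with or without a bound $\dot\tau_l\le\nu_\tau$, $\nu_\tau>0$. It also holds for a single time-invariant plant. Positivity holds if $\mathbf A_0$ is Metzler and all other coefficients are nonnegative, but only the input--output property is needed.

The loop is \emph{robustly stable} if
\begin{equation}\label{eq:iss}
|\mathbf x(t)|+|u(t)|\le C\big(\|\phi\|+\|w\|\big),\qquad t\ge0,
\end{equation}
for all scenarios, all gains $k(\cdot)$ and all initial histories $\phi$ of $(\mathbf x,u)$ on $[-h,0]$. A solution \emph{starts from rest} if all its signals vanish for $t\le0$. The \emph{peak gain} $\gamma\in[0,\infty]$ is the supremum of $\|u\|$ over all solutions that start from rest and have $\|w\|\le1$. The first lemma relates these notions to exponential stability.

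\begin{lemma}\label{lem:iss}
Assume A2, and consider any shift-invariant set of pairs $(\omega,k)$ satisfying \eqref{eq:ctrl}. The loop is robustly stable over this set if and only if its peak gain over this set is finite. In that case, for each $c_0>0$, the loop with $w=0$ is uniformly exponentially stable over those pairs that satisfy $k\,G_\omega1\ge c_0$ at all times.
\end{lemma}

\begin{proof}
Robust stability clearly implies $\gamma<\infty$. Conversely, let $\gamma<\infty$ and fix a starting time $s_0$. Let $y^0$ be the output produced by the history at $s_0$ when $v$ is set to zero after $s_0$. By A2 it decays exponentially, so $\eta(t)=u(s_0)-\int_{s_0}^tky^0\,ds$ is bounded by $C$ times the norm of that history. The signal $u-\eta$ is the response from rest at $s_0$ to the disturbance $w+\eta$. Together with A2, this proves \eqref{eq:iss}.

For $t\ge s$, let $\Phi(t,s)-1$ be the value of $u(t)$ in the response from rest to $w=1_{(s,\infty)}$. Disturbances that are piecewise equal to $\pm1$ show that $\Phi(t,\cdot)$ has total variation at most $\gamma$. Also $|\Phi|\le1+\gamma$. By superposition of steps, a solution of $\dot v=-kG_\omega(v1_{(s_0,\infty)})+f$ satisfies
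\begin{equation}\label{eq:voc}
v(t)=\Phi(t,s_0)v(s_0)+\int_{s_0}^t\Phi(t,s)f(s)\,ds.
\end{equation}
Take $v\equiv1$. Then $f(s)=k(s)(G_\omega1)(s)+O(e^{-\beta(s-s_0)})$. Since $s_0$ is arbitrary,
\begin{equation}\label{eq:prim}
\Big|\int_J\Phi(t,s)k(s)(G_\omega1)(s)\,ds\Big|\le C
\end{equation}
for every bounded interval $J\subset(-\infty,t]$.

Suppose that $kG_\omega1\ge c_0$ and $t\ge N^2$, with $N$ an integer. Among $N$ consecutive intervals of length $N$ in $[0,t]$, there is one, $J=[s_0,s_0+N]$, on which $\Phi(t,\cdot)$ varies by at most $\gamma/N$. If $\Phi(t,\cdot)$ changes sign on $J$, then $|\Phi(t,\cdot)|\le\gamma/N$ there. Otherwise \eqref{eq:prim} gives $\inf_J|\Phi(t,\cdot)|\le C/(c_0N)$. In both cases $|\Phi(t,\cdot)|\le C/N$ on $J$. Now apply \eqref{eq:voc} to a solution with $w=0$, taking $v=u$ and $f=-ky^0$. Using \eqref{eq:iss} at time $s_0$, we get
\[
|u(t)|\le C\big(N^{-1}+e^{-\beta N}\big)\|\phi\|,\qquad t\ge N^2.
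\]
By A2, the norm of the whole history is therefore halved in a fixed time. Iteration gives exponential decay.
\end{proof}

For a scenario $\omega$ and a release time $c$, define the \emph{swing} $p=p^c_\omega$ by
\begin{equation}\label{eq:swing}
p(t)=1\quad(t\le c),\qquad \dot p=-\bar k(\brho)\,(G_\omega p)^+\quad(t>c).
\end{equation}
The right side is causal and Lipschitz in $p$. Hence the swing exists, is unique, and is jointly continuous in $(c,t)$. It is nonincreasing. The \emph{worst overshoot} is
\begin{equation}\label{eq:sigma}
\sigma=\sup_\omega\,\sup_{t\ge0}\big(-p^0_\omega(t)\big).
\end{equation}
If $p\ge r>0$ at all times, then $\dot p\le-r\bar kG_\omega1$ after the release, which is impossible for the scenario in A3. Thus $\sigma\ge0$. Once $p$ has reached zero, $(G_\omega p)^+$ has an exponentially decaying bound by A2 and A3. Thus $\sigma<\infty$.

All upper bounds in this paper come from the following lemma.

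\begin{lemma}[Sliding comparison]\label{lem:slide}
Let $p^c(t)$, $c\ge0$, $t\in\R$, be jointly continuous, with $p^c=1$ on $(-\infty,c]$ and $p^c\ge-\hat\sigma$ for some $\hat\sigma\ge0$. Let $\delta\ge0$ and $t_1\ge0$. Let $u\le M$ be continuous on $(-\infty,t_1]$ and equal to a constant $u_0\ge-\delta$ for $t\le0$. Suppose that the following holds for all $a\ge0$ and $c\in[0,t_1]$:
\begin{itemize}
\item[(T)] if $d=ap^c-\delta-u$ is nonnegative on $(-\infty,t_1]$ and has a zero in $[c,t_1]$, then $d(t_1)=0$.
\end{itemize}
Then $u(t_1)\ge-\delta-\hat\sigma(M+\delta)$.
\end{lemma}

\begin{proof}
Move $(a,c)$ along the segment from $(u_0+\delta,0)$ to $(M+\delta,0)$, and then along the segment to $(M+\delta,t_1)$. Everywhere on this path, $d\ge0$ on $(-\infty,c]$. The minimum of $d$ over $[c,t_1]$ varies continuously. At the start it is at most $d(0)=0$, and at the end it equals $M-u(t_1)\ge0$. It therefore vanishes at some point of the path. At that point (T) gives $u(t_1)=ap^c(t_1)-\delta\ge-\hat\sigma(M+\delta)-\delta$.
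\end{proof}

\begin{theorem}\label{thm:main}
Under A1--A3, the loop \eqref{eq:plant}, \eqref{eq:ctrl} is robustly stable if and only if $\sigma<1$. In that case
\begin{equation}\label{eq:gamma}
\gamma=\frac{1+\sigma}{1-\sigma},
\end{equation}
and the worst-case peak gain from $w$ to $y$ is $2\bar g/(1-\sigma)$, where $\bar g=\sup_{\omega,t}(G_\omega1)(t)$. If $\sigma>1$, the loop has an unbounded solution with $w=0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Consider a solution from rest with $\|w\|\le\delta$, and take $p^c=p^c_\omega$ for its own scenario. If $d=ap^c-\delta-u\ge0$ on $(-\infty,t_1]$, then $v\le ap^c$ there, and A3 gives $y\le aG_\omega p^c$. Hence
\[
\dot u=-ky\ge-a\bar k(\brho)(G_\omega p^c)^+=a\dot p^c\qquad\text{on }[c,t_1].
\]
So $d$ is nonincreasing on $[c,t_1]$, and (T) holds.

Let $M$ be the maximum of $|u|$ up to a given time. After a change of sign, $u(t_1)=-M$ for some $t_1$. Lemma~\ref{lem:slide} gives
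\begin{equation}\label{eq:upper}
M\le\delta+\sigma(M+\delta).
\end{equation}
If $\sigma<1$, it follows that $\gamma\le(1+\sigma)/(1-\sigma)$, and Lemma~\ref{lem:iss} gives robust stability.

\emph{Lower bound.} We prove the following property, for all $\delta\ge0$ and $\varepsilon>0$.
\begin{itemize}
\item[(R)] A solution with $|u(t_0)|=M$ can be continued after $t_0$, with $|w|\le\delta$, until $|u|\ge\delta+\sigma(M+\delta)-\varepsilon$.
\end{itemize}
We may assume $u(t_0)=M$. Choose $\omega'$ and $t'$ with $p^0_{\omega'}(t')$ close to $-\sigma$, and put $p(t)=p^0_{\omega'}(t-c)$ for a large $c$. Use A1 to follow $\omega'(\cdot-c)$ from $t_0+t_g$ on. Set $w=\delta$ after $t_0$, and $k=0$ on $(t_0,c)$. After $c$, set $k=\bar k(\brho)$ at the times when the plant output of the swing $p$ is positive, and $k=0$ at the other times.

The signals $v$ and $(M+\delta)p$ coincide on $(t_0,c]$. From $t_0+t_g$ on, they and their plant states solve the same linear equations. Their plant histories at time $t_0+t_g+h+1$ are bounded independently of $c$. By A2, their histories at time $c$ differ by $O(e^{-\beta c})$. Gronwall's inequality on $[c,c+t']$ now shows that $u(c+t')$ tends to $(M+\delta)p^0_{\omega'}(t')-\delta$ as $c\to\infty$. This proves (R).

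If $\gamma<\infty$, then (R) with $\delta=1$ gives $\gamma\ge1+\sigma(\gamma+1)$. This forces $\sigma<1$ and completes the proof of \eqref{eq:gamma}.

Positivity gives $\|y\|\le\bar g(1+\gamma)\|w\|$, and $1+\gamma=2/(1-\sigma)$. This bound is approached by bringing $u$ close to $\gamma$, setting $k=0$ and $w=1$, and continuing for a long time with a scenario that nearly attains $\bar g$.

Finally, let $\sigma>1$ and start with $u(0)=1$. Each use of (R) with $\delta=0$ can multiply $|u|$ by at least $(1+\sigma)/2$. Repeating it gives an unbounded solution.
\end{proof}

\begin{remark}
Positivity cannot be omitted. Let $\bar k=1$ and
\[
G(s)=1-\frac14\,\frac{s(s+\epsilon)}{(s+\epsilon)^2+1},\qquad\epsilon>0.
\]
Along a swing, $Gp=p-\frac14(e^{-\epsilon t}\cos t)*\dot p\le p+\frac14(1-p)$, so $\sigma\le1/3$. With $k\equiv1$, the characteristic polynomial tends to $s^3+\frac34s^2+s+1$ as $\epsilon\to0$. This polynomial has two roots in the open right half-plane, so the loop is unstable for small $\epsilon$.
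\end{remark}

\subsection{A Necessary and Sufficient Scaled Small-Gain Condition}

Consider $m$ loops of the above kind, whose scenarios and gains are chosen independently. Let them interact through
\begin{equation}\label{eq:coupling}
w_i(t)=\hat w_i(t)+\sum_{j\ne i}\Delta_{ij}(t)\,u_j(t-r_{ij}(t)),\qquad|\Delta_{ij}(t)|\le E_{ij}.
\end{equation}
The coefficients $\Delta_{ij}$ are otherwise arbitrary, and the delays $r_{ij}\ge0$ vary in bounded intervals. Put $\mathbf E=(E_{ij})$ with $E_{ii}=0$, and let $\sigma_i$ be the worst overshoot of loop $i$.

\begin{theorem}\label{thm:multi}
Let each loop satisfy A1--A3. The responses from rest to $\|\hat w_i\|\le1$ are uniformly bounded if and only if all $\sigma_i<1$ and
\begin{equation}\label{eq:ssg}
\varrho(\boldsymbol\Gamma\mathbf E)<1,\qquad\boldsymbol\Gamma=\operatorname{diag}(\gamma_i),\qquad\gamma_i=\frac{1+\sigma_i}{1-\sigma_i}.
\end{equation}
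The worst-case peaks of $u_1,\dots,u_m$ are then the entries of $(\mathbf I-\boldsymbol\Gamma\mathbf E)^{-1}\boldsymbol\Gamma\mathbf 1$.
\end{theorem}

By Perron--Frobenius theory, \eqref{eq:ssg} says that $\mathbb X\boldsymbol\Gamma\mathbf E\mathbb X^{-1}$ has induced maximum norm less than one for some positive diagonal scaling $\mathbb X$.

\begin{proof}
Let $\mathbf M$ be the vector of maxima of the $|u_i|$ up to a given time. If all $\sigma_i<1$, then $\mathbf M\le\boldsymbol\Gamma(\mathbf 1+\mathbf E\mathbf M)$ by Theorem~\ref{thm:main}. This proves sufficiency and the upper bound on the peaks.

Conversely, taking $\Delta_{ij}=0$ shows that all $\sigma_i<1$. Suppose that a state with $|u_j|\ge M_j\ge0$ for all $j$ has been reached. Fix $i$ and set $k_j=0$ for $j\ne i$. After the coupling delays have elapsed, $w_i$ can be made equal to any signal bounded by $\delta_i=1+(\mathbf E\mathbf M)_i$. The iterates of $M\mapsto\delta_i+\sigma_i(M+\delta_i)$ converge to $\gamma_i\delta_i$. So finitely many uses of (R) bring $|u_i|$ above $\gamma_i\delta_i-\varepsilon$.

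Do this for $i=1,\dots,m$ in turn, skipping a loop that is already above this level. The inequalities $|u_j|\ge M_j$ hold at the end of each turn. Thus the levels $\boldsymbol\Gamma(\mathbf 1+\mathbf E\mathbf M)$ can be reached simultaneously, up to any $\varepsilon>0$. Starting from $\mathbf M=0$, we find that every partial sum of $\sum_{l\ge0}(\boldsymbol\Gamma\mathbf E)^l\boldsymbol\Gamma\mathbf 1$ is a lower bound for the vector of worst-case peaks. Since $\boldsymbol\Gamma\mathbf 1$ has positive entries, these sums are bounded only if \eqref{eq:ssg} holds. Their limit is then the stated vector.
\end{proof}

\subsection{Networks with Interval Gains, Time Constants and Delays}

In general, \eqref{eq:sigma} is still an optimization over scenarios. We now solve it for the plants
\begin{equation}\label{eq:net}
T_j(t)\dot x_j=-x_j+f_j,\qquad f_j(t)=\sum_{l=0}^nK_{jl}(t)\,x_l(t-\tau_{jl}(t)),\qquad j=1,\dots,n,
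\end{equation}
where $x_0=v$. The parameters vary independently and arbitrarily in nonnegative intervals,
\[
K_{jl}(t)\in[\ul K_{jl},\bar K_{jl}],\qquad T_j(t)\in[\ul T_j,\bar T_j],\qquad\tau_{jl}(t)\in[\ul\tau_{jl},\bar\tau_{jl}].
\]
We allow $\ul T_j=0$, provided that each function $T_j$ is locally bounded away from zero. Parallel paths and recirculation are permitted. Put $\bar{\mathbf K}=(\bar K_{jl})_{j,l\ge1}$ and assume $\varrho(\bar{\mathbf K})<1$. The largest static gains are defined by $\bar g_0=1$ and $\bar g_j=\sum_{l=0}^n\bar K_{jl}\bar g_l$. The smallest ones, $\ul g_j$, are defined in the same way from the $\ul K_{jl}$. We assume $\bar g_n>0$.

The measured variable is $x_n$. In \eqref{eq:ctrl} we take a constant bound $\bar k>0$ and
\begin{equation}\label{eq:out}
y=x_n+\alpha\dot x_n=\Big(1-\frac{\alpha}{T_n}\Big)x_n+\frac{\alpha}{T_n}f_n,\qquad0\le\alpha\le\ul T_n.
\end{equation}
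For $\alpha>0$ this is a proportional-integral (PI) controller in incremental form, with integral time $\alpha$.

The network is cooperative, so the comparison principle for delay equations applies \cite[Ch.~5]{smith}: a solution that starts below a supersolution stays below it. Choose $r_0=1$ and $r_j>0$ with $\sum_{l=0}^n\bar K_{jl}r_l<r_j$. The functions $r_je^{-\beta t}$ form a supersolution for small $\beta>0$ and every scenario, which gives A2. Assumptions A1 and A3 hold as well, and $\ul g_n\le G_\omega1\le\bar g_n$. The preceding proofs use only linearity and A1--A3, so they apply even if some $\ul T_j$ vanish.

Define the \emph{test network}, with input $\xi_0$, by
\begin{equation}\label{eq:testnet}
\bar T_j\dot\xi_j=-\xi_j+\bar f_j,\qquad\bar f_j(t)=\sum_{l=0}^n\varphi_{jl}\big(\xi_l(t-\bar\tau_{jl})\big),\qquad\varphi_{jl}(r)=\max(\bar K_{jl}r,\ul K_{jl}r).
\end{equation}
It is positively homogeneous, and each of its solutions solves \eqref{eq:net} for some scenario.

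\begin{lemma}\label{lem:dom}
Let $a\ge0$ and $\xi_j=a\bar g_j$ on $(-\infty,c]$ for $j=0,\dots,n$. Let $\xi_0$ be continuous and nonincreasing, and let $\xi_1,\dots,\xi_n$ solve \eqref{eq:testnet}. Then all $\xi_j$ and $\bar f_j$ are nonincreasing. If $v$ is bounded and $v\le\xi_0$ on $(-\infty,t_1]$, then on that interval, for every scenario,
\[
x_j\le\xi_j,\qquad f_j\le\bar f_j,\qquad y\le\xi_n+\alpha\dot\xi_n.
\]
\end{lemma}

\begin{proof}
The test network is cooperative and time-invariant. Comparing it with its time shifts shows that each $\xi_j$, and hence each $\bar f_j$, is nonincreasing. Consequently,
\[
T_j(t)\dot\xi_j\ge\bar T_j\dot\xi_j=-\xi_j+\bar f_j\ge-\xi_j+\sum_{l=0}^nK_{jl}(t)\xi_l(t-\tau_{jl}(t)).
\]
So $\xi$ is a supersolution of \eqref{eq:net}. Apply the comparison principle from an initial time tending to $-\infty$. By A2 the effect of the initial difference disappears, and $x_j\le\xi_j$. It follows that $f_j\le\bar f_j$. Finally, $\xi_n\ge\bar f_n$, so \eqref{eq:out} gives
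\[
y\le\xi_n-\frac{\alpha}{T_n}(\xi_n-\bar f_n)\le\xi_n-\frac{\alpha}{\bar T_n}(\xi_n-\bar f_n)=\xi_n+\alpha\dot\xi_n.\qedhere
\]
\end{proof}

The \emph{first test trajectory} is the solution of \eqref{eq:testnet} with $\xi_0=p$ and
\begin{equation}\label{eq:test1}
p=1,\ \ \xi_j=\bar g_j\quad(t\le0),\qquad\dot p=-\bar k\,(\xi_n+\alpha\dot\xi_n)^+\quad(t>0).
\end{equation}
Its overshoot is $\sigma_1=-\lim_{t\to\infty}p(t)$.

\begin{theorem}\label{thm:net}
For the network \eqref{eq:net}, \eqref{eq:out} with $0\le k(t)\le\bar k$, we have $\sigma=\sigma_1$. Thus the loop is robustly stable if and only if $\sigma_1<1$, and the worst-case peak gain from $w$ to $x_j$ is then $2\bar g_j/(1-\sigma_1)$. These conclusions are unchanged if the time constants and delays are restricted to any class of functions that contains the constants $\bar T_j$ and $\bar\tau_{jl}$.
\end{theorem}

\begin{proof}
The test trajectory is the swing of a scenario with $T_j\equiv\bar T_j$ and $\tau_{jl}\equiv\bar\tau_{jl}$. Hence $\sigma\ge\sigma_1$. Since $\bar g_n>0$, the function $p$ cannot stay above a positive level, so $\sigma_1\ge0$.

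For the reverse inequality, apply Lemma~\ref{lem:slide} with $u=p^0_\omega$, $u_0=M=1$, $\delta=0$ and $p^c=p(\cdot-c)$. If $d=ap^c-u\ge0$, then Lemma~\ref{lem:dom} gives $\dot u\ge a\dot p^c$ after $c$, so (T) holds. Therefore $p^0_\omega\ge-\sigma_1$ for every $\omega$.

The stability statement is now Theorem~\ref{thm:main}, and the peak gain to $x_j$ is obtained in the same way as the one to $y$. The subfamily in which only the gains vary, while $T_j\equiv\bar T_j$ and $\tau_{jl}\equiv\bar\tau_{jl}$, satisfies A1--A3 and has the same worst overshoot. This proves the last statement.
\end{proof}

In particular, for these loops, information on the rates or the lower bounds of the delays cannot enlarge the stability region.

If the gains are known, that is, $\ul K_{jl}=\bar K_{jl}$, the test network is linear. Let $\bar G(s)$ be its transfer function from $\xi_0$ to $\xi_n+\alpha\dot\xi_n$. Then $\sigma_1$ is the first overshoot of the control signal in the step response of the time-invariant loop $\bar k\bar G(s)/s$. Robust stability holds exactly when this overshoot is below $100\%$. This leads to a simple rule. For scalar equations with several delays and no internal states, the rule is due to Krisztin \cite{krisztin}.

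\begin{corollary}\label{cor:32}
If the gains of the network are known and
\begin{equation}\label{eq:32}
\bar k\,|\bar G'(0)|<\tfrac32,
\end{equation}
then the loop is robustly stable for all admissible variations of $k$, of the time constants and of the delays. The constant $3/2$ cannot be increased.
\end{corollary}

\begin{proof}
Rescale time so that $\bar k\bar G(0)=1$. The impulse response of $\bar k\bar G$ is then the distribution of a random variable $R\ge0$, and the left side of \eqref{eq:32} equals $\mathbb E R$. Put $b(t)=\mathbb E\,p(t-R)$. This function is nonincreasing, and $\dot p=-b^+$ for $t>0$. So $p$ is convex on $[0,\infty)$.

Suppose that $\sigma_1\ge1$. Then $b$ has a first zero $t_e$, and $p(t_e)=-\sigma_1$. Let $z$ be the zero of $p$, and put $\ell=t_e-z$. Convexity gives $\ell\ge z$, and
\begin{equation}\label{eq:chord}
p(t)\le\frac{z-t}{z}\ \text{ on }[0,z],\qquad p(t)\le-\frac{t-z}{\ell}\ \text{ on }[z,t_e].
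\end{equation}
Let $U(t)=\int_0^tp\,ds$ for $t\in\R$. Its maximum is $U(z)$. We claim that
\begin{equation}\label{eq:claim}
U(t_e-r)\le\int_0^zp(t)p(t-r)\,dt\qquad\text{for all }r\ge0.
\end{equation}
For $r\ge z$, the right side equals $U(z)$. For $r<z$, it is at least $U(r)$, and \eqref{eq:chord} gives
\[
U(t_e-r)\le U(z)-\frac{(\ell-r)^2}{2\ell}\le U(z)-\frac{(z-r)^2}{2z}\le U(r).
\]
This proves \eqref{eq:claim}. Taking expectations, we obtain
\[
2\le1+\sigma_1=\int_0^{t_e}b\,dt=\mathbb ER+\mathbb E\,U(t_e-R)\le\mathbb ER-\int_0^zp\dot p\,dt=\mathbb ER+\tfrac12.
\]
Thus \eqref{eq:32} implies $\sigma_1<1$.

For sharpness, take $n=1$, $\bar K_{10}=1$, $\bar K_{11}=0$ and $\alpha=\ul T_1=\bar T_1$. Then $\bar G(s)=e^{-s\bar\tau_{10}}$, and $\sigma_1=\bar k\bar\tau_{10}-\frac12$ whenever $\bar k\bar\tau_{10}\ge1$.
\end{proof}

For comparison, a nonnegative impulse response gives $\inf_{\theta\ne0}\operatorname{Re}[\bar G(\mathrm i\theta)/(\mathrm i\theta)]=-|\bar G'(0)|$. The circle criterion for the sector $[0,\bar k]$ therefore yields \eqref{eq:32} with $1$ in place of $3/2$, and only for fixed time constants and delays.

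\subsection{Controllers with Constant Gains}

The lower bounds above use intervals on which $k(t)=0$. We now keep the gain constant, $k(t)\equiv k>0$. The controller is then the ordinary PI law with integral gain $k$ and proportional gain $k\alpha$. Assume that $\ul T_n>0$ and that the output stage feeds no stage, that is, $\bar K_{jn}=0$ for all $j$. Assume also one of the following:
\begin{itemize}
\item[(a)] $0\le\alpha\le\ul T_n$, and $\ul K_{nl}=0$ for all $l$;
\item[(b)] $\alpha=0$, $\ul T_j=0$ for $j<n$, and $\ul\tau_{jl}=0$ for all $j,l$.
\end{itemize}
In case (b), no gain needs to vanish anywhere in the loop.

Let $\Theta(r)=\max(r/\ul T_n,\,r/\bar T_n)$. The \emph{second test trajectory} uses \eqref{eq:testnet} for $j<n$, with $\xi_0=p$, together with
\begin{equation}\label{eq:test2}
\dot\zeta=\Theta(\bar f_n-\zeta),\qquad\dot p=-k(\zeta+\alpha\dot\zeta)\qquad(t>0).
\end{equation}
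For $t\le0$ we set $p=1$, $\xi_j=\bar g_j$ $(j<n)$ and $\zeta=0$. If $\zeta$ returns to zero, we keep $\zeta=0$ and $p$ constant from then on. Put $\sigma_2=-\lim_{t\to\infty}p(t)$.

The limit exists because $p$ is nonincreasing. In case (b) this follows from $\zeta\ge0$. In case (a) we also have $\bar f_n\ge0$, and so $\zeta+\alpha\dot\zeta\ge(1-\alpha/\bar T_n)\zeta+(\alpha/\bar T_n)\bar f_n\ge0$. As for $\sigma$, we have $0\le\sigma_2<\infty$. If $\zeta$ returns to zero, then $\bar f_n\le0$ at that time, and $\bar f_n$ is nonincreasing by Lemma~\ref{lem:dom}. Hence
\begin{equation}\label{eq:super}
\dot\zeta\ge\Theta(\bar f_n-\zeta)\qquad\text{on all of }(0,\infty).
\end{equation}

\begin{theorem}\label{thm:pi}
Let $k>0$ be constant, let $\ul T_n>0$ and $\bar K_{jn}=0$ for all $j$, and assume (a) or (b). The loop formed with \eqref{eq:net}, \eqref{eq:out} is robustly stable if and only if $\sigma_2<1$. In that case its peak gain is $\gamma=(1+\sigma_2)/(1-\sigma_2)$, and it is uniformly exponentially stable over every smaller interval family with $\ul g_n>0$.
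\end{theorem}

\begin{proof}
\emph{Upper bound.} Consider a solution from rest with $\|w\|\le\delta$. We verify (T) for $p^c=p(\cdot-c)$. Suppose that $d=ap^c-\delta-u\ge0$ on $(-\infty,t_1]$, and that $d(t^*)=0$ for some $t^*\in[c,t_1]$. Put $Z=a\zeta(\cdot-c)$, $F=a\bar f_n(\cdot-c)$ and $e=x_n-Z$. Then $e=0$ for $t\le0$, and
\begin{equation}\label{eq:de}
\dot d=k(e+\alpha\dot e)\qquad\text{on }(-\infty,t_1].
\end{equation}

We first show that $e(t^*)\le0$. If $\alpha=0$, then $d$ is continuously differentiable and nonnegative to the left of $t^*$, so $ke(t^*)=\dot d(t^*)\le0$. If $\alpha>0$, put $H=d-k\alpha e$. By \eqref{eq:de}, $\alpha\dot H+H=d\ge0$, and $H(0)=d(0)\ge0$. So $H\ge0$, and $k\alpha e(t^*)=-H(t^*)\le0$.

Lemma~\ref{lem:dom} gives $f_n\le F$. Using \eqref{eq:super}, we find on $[c,t_1]$ that
\[
\dot e\le\Theta(F-x_n)-\Theta(F-Z)=-\lambda(t)e,\qquad1/\bar T_n\le\lambda(t)\le1/\ul T_n.
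\]
Hence $e\le0$ on $[t^*,t_1]$. On that interval, \eqref{eq:de} gives $\dot d\le k(1-\alpha\lambda)e\le0$. This proves (T). Lemma~\ref{lem:slide} now yields \eqref{eq:upper} with $\sigma_2$ in place of $\sigma$.

\emph{Lower bound.} Consider a solution from rest with $\|w\|\le1$, and a time $t_0$ with $u(t_0)=M=\max_{t\le t_0}|u(t)|$. Then $x_n(t_0)\le0$. For $\alpha=0$ this follows from $\dot u(t_0)\ge0$. For $\alpha>0$, the signal $I=u+k\alpha x_n$ satisfies $\alpha\dot I+I=u$ and $I(0)=0$. So $I\le M$, which gives the claim.

Set $w=1$ after $t_0$. We steer the loop close to a multiple of the initial state of the test trajectory, without decreasing the level of $u$.

In case (a), set $K_{nl}=0$ for all $l$, and give every other parameter its largest value. Then $x_n\to0$, and $u$ converges to
\[
M'=M+k(\bar T_n-\alpha)|x_n(t_0)|\ge M.
\]
The states $x_j$, $j<n$, converge to $(M'+1)\bar g_j$. At a late time $c$, the history of $(v,\mathbf x)$ is therefore arbitrarily close to $M'+1$ times the initial history of the test trajectory.

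In case (b), set all delays to zero, and give the gains and time constants their largest values. As long as $x_n<0$, we have $v\ge M+1$. If this lasted forever, we would have $\liminf x_n\ge(M+1)\bar g_n>0$. So $x_n$ reaches zero, at a time when $u=M'\ge M$. Next set $T_j=\epsilon^2$ for $j<n$ during an interval of length $\epsilon$, and let $c$ be its endpoint. By A2 the states stay bounded, so $u$ and $x_n$ change by $O(\epsilon)$. The other stages evolve for a rescaled time $1/\epsilon$, and thus $x_j(c)\to(M'+1)\bar g_j$ as $\epsilon\to0$. After $c$, use the delays $\tau_{jl}(t)=\min(t-c,\bar\tau_{jl})$. They act exactly as the constant delays $\bar\tau_{jl}$ would act on a constant history.

In both cases, apply after $c$ the gains and time constants that realize the second test trajectory, up to the time when $\zeta$ returns to zero, if it does. By continuous dependence on finite intervals, $v$ comes arbitrarily close to $-\sigma_2(M'+1)$. If $\gamma<\infty$, we conclude that $\gamma\ge1+\sigma_2(\gamma+1)$. Together with the upper bound, this proves that $\gamma<\infty$ if and only if $\sigma_2<1$, and gives the value of $\gamma$. The stability statements follow from Lemma~\ref{lem:iss}, with $c_0=k\ul g_n$.
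\end{proof}

\begin{remark}
Every stability condition above remains sufficient for a smaller family of parameter trajectories. Necessity is claimed only for the stated families. In particular, we do not determine the exact margin of a constant-gain controller outside cases (a) and (b). The performance measure is the peak-to-peak gain, and not the induced $\mathcal L_2$-norm used in \cite{source}.
\end{remark}

\section{Example and Discussion}\label{sec:example}

\subsection{MAP Response Model}

The model in \cite{source} relates the deviation $x$ of the MAP from its baseline to the infusion rate $v$ by
\begin{equation}\label{eq:map}
T(t)\dot x(t)=-x(t)+K(t)\,v(t-\tau(t)),
\end{equation}
with $K\in[0.2,0.8]$~mmHg$\cdot$h/ml, $T\in[100,400]$~s and $\tau\in[0,70]$~s. We let the three parameters vary arbitrarily in these ranges, and we ignore pump limits. The disturbance $w$ represents a dosing error or an interfering drug. Equation \eqref{eq:map} is the network \eqref{eq:net} with $n=1$. An actuator filter or further drug compartments add stages.

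\subsection{Exact Margins}

For an incremental PI controller with $\alpha\le100$~s, whose updates may be reduced or suspended, Theorem~\ref{thm:net} is exact with the stated ranges. The largest possible pressure deviation from rest is
\[
\frac{1.6}{1-\sigma_1}\,\|w\|\ \ \text{mmHg},
\]
with $w$ in ml/h. No bound on the delay rate improves this value.

For a pure integral controller with constant gain $k$, case (b) of Theorem~\ref{thm:pi} applies with the stated ranges. An approximate integration of \eqref{eq:test2} by the method of steps places the solution of $\sigma_2=1$ near $k=6.5\times10^{-3}$~ml/(h$\cdot$mmHg$\cdot$s). This figure is illustrative and is not a certified bound. If the parameters are frozen, the Nyquist criterion permits gains up to about $1.8\times10^{-2}$. An analysis of frozen models thus overstates the safe gain by a factor of almost three.

The first test can also be solved in closed form for a chain of any length. Suppose that the only links are $K_{j,j-1}$, and that $\ul K_{10}=0$. Put
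\[
\kappa=\bar k\bar g_n,\qquad\bar\tau=\sum_{j=1}^n\bar\tau_{j,j-1},\qquad L=\bar\tau+\sum_{j=1}^n\bar T_j-\alpha,
\]
and suppose that $\kappa\bar\tau\ge1$. The test network acts linearly on $p^+$, so $\dot p(t)=-\kappa\,\mathbb E\,p^+(t-R)$ for a random variable $R\ge\bar\tau$ with mean $L$. Hence $p=1-\kappa t$ until $p$ reaches zero. Integration over $[0,\infty)$ gives $1+\sigma_1=\kappa L+\frac12$. The chain is therefore robustly stable if and only if $\kappa L<3/2$, and then
\[
\gamma=\frac{1+2\kappa L}{3-2\kappa L}.
\]
For $n=1$ and $\alpha=\ul T_1=\bar T_1$, the stability condition is that of Myshkis.

\section{Conclusion}\label{sec:conclusion}

We have shown that, for a stable positive LPV plant with uncertain varying delays and an integral gain that ranges down to zero, the overshoot of a single swing determines robust stability and the worst-case peak gain. This makes the scaled small-gain condition exact for loops with couplings of unknown sign. For interval networks of first-order stages, the test reduces to one trajectory and yields a sharp $3/2$ theorem when the gains are known. A second trajectory settles two classes of constant-gain controllers. Exact conditions remain open for integral times above the smallest output time constant, and for general constant-gain loops in which all gains and time constants are bounded away from zero.

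\end{document}
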